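\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\sgn{\mathrm{sgn}}
\def\fz{f_{\bf z}}

\title{\textbf{The price of a linear comparison theorem\\ in large-margin learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Large-margin unified machines (LUM) with parameter $p>0$, among them the support vector machine, satisfy a linear comparison theorem. For $p=0$ only a square-root bound holds. We ask whether the better comparison theorem gives the better classifier, and find the opposite for smooth class probabilities. For $\beta$-H\"older class probabilities in dimension $d\ge2$, the best worst-case rate of a LUM with $p>0$, over all a priori choices of kernel and regularization parameter, is $m^{-\min\{\beta/(2\beta+d),\,1/(d+1)\}}$ up to logarithms. A LUM with $p=0$ attains the minimax exponent $\beta/(2\beta+d)$ for every $\beta$. The barrier $m^{-1/(d+1)}$ applies to every convex margin loss with a linear comparison theorem, even for affine class probabilities. For $p>0$ we also determine the best rate under Tsybakov's condition with exponent at most one.
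\end{abstract}

\section{Introduction}
A comparison theorem converts a bound on a convex surrogate error into a bound on the misclassification error. A linear conversion is usually counted as a statistical advantage of the loss \cite{FW}, and losses have recently been designed to have one \cite{Cao,MZ}. The large-margin unified machines (LUMs) of \cite{LZW} allow this view to be tested within one family. They contain the support vector machine (SVM) and distance-weighted discrimination (DWD) \cite{MTA}, and Fan and Xiang \cite{FX} found that the conversion changes from linear to square-root when one parameter reaches zero. This paper asks which machines learn faster when each may use the kernel that suits it best.

Let $X=[-1,1]^d$ with $d\ge2$, and let $P$ be a probability measure on $X\times\{-1,1\}$ with marginal $P_X$. Write $\eta(x)=P(y=1|x)$ and $r=2\eta-1$. The misclassification error $\mathcal R(\mathcal C)=P(\mathcal C(x)\ne y)$ is minimized by $f_c=\sgn(r)$, where $\sgn(0)=1$. For a loss $V$, put $\mathcal E(f)=\int V(yf(x))\,dP$.

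\begin{defi}
Let $0\le p\le\infty$ and $0<q\le\infty$. The LUM loss is
\[
V(t)=\begin{cases}1-t,&t<\frac p{1+p},\\[1mm]
\frac1{1+p}\Big(\frac q{(1+p)t-p+q}\Big)^q,&t\ge\frac p{1+p},\end{cases}
\]
with infinite parameters understood as limits.
\end{defi}

The SVM has $p=\infty$, and DWD has $p=q=1$. Extending \cite{Zhang,WZ}, it is proved in \cite{FX} that for $p>0$
\begin{equation}\label{lin}
\mathcal R(\sgn(f))-\mathcal R(f_c)\le C_V\{\mathcal E(f)-\inf\mathcal E\}\qquad\hbox{for all $P$ and $f$.}
\end{equation}
For $p=0$ the same holds with the square root of $\mathcal E(f)-\inf\mathcal E$ on the right.

Let $K$ be a measurable positive semidefinite kernel on $X$, not necessarily continuous, with reproducing kernel Hilbert space $\mathcal H_K$. Given $\lambda>0$ and an independent sample ${\bf z}=\{(x_i,y_i)\}_{i=1}^m$ from $P$, the kernel machine with offset returns $\fz=b+h$, where $(b,h)\in\RR\times\mathcal H_K$ minimizes
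\begin{equation}\label{alg}
\frac1m\sum_{i=1}^mV\big(y_i(b+h(x_i))\big)+\lambda\|h\|_K^2.
\end{equation}
Any measurable choice of minimizer is allowed, and $\fz=y_1$ if all labels agree. The best error that the loss can guarantee on a class $\mathcal P$ is
\[
\mathcal B_m(V,\mathcal P)=\inf_{K,\lambda}\ \sup_{P\in\mathcal P}\ \EE\{\mathcal R(\sgn(\fz))-\mathcal R(f_c)\}.
\]
Thus $K$ and $\lambda$ may depend on $m$, $V$ and $\mathcal P$, but not on the sample.

For $\beta>0$ and $l=\lceil\beta\rceil-1$, the $C^\beta$ norm of a function is the maximum of the supremum norms of its derivatives of order at most $l$ and the $(\beta-l)$-H\"older constants of those of order $l$. Let $\mathcal P_\beta$ consist of all $P$ with $|r|\le\frac12$ and $\|r\|_{C^\beta}\le1$, the marginal being arbitrary. The minimax rate over all classifiers is $m^{-\beta/(2\beta+d)}$ \cite{Yang,AT}. We write $\approx$ for equality up to powers of $\log m$, and put
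\[
D=\max\Big\{\frac d\beta,\ d-1\Big\},\qquad
\beta_q=\begin{cases}\beta,&q=\infty,\\ \min\{\beta,2\},&q<\infty.\end{cases}
\]

\begin{thm}\label{t1}
Let $V$ be a LUM loss and $\beta>0$.

(1) If $0<p\le\infty$, then
\[
\mathcal B_m(V,\mathcal P_\beta)\approx m^{-\frac1{2+D}}=m^{-\min\{\frac\beta{2\beta+d},\,\frac1{d+1}\}}.
\]

(2) If $p=0$, then $\mathcal B_m(V,\mathcal P_\beta)\le C(\log m/m)^{\beta_q/(2\beta_q+d)}$. In particular, $\mathcal B_m(V,\mathcal P_\beta)\approx m^{-\beta/(2\beta+d)}$ if $q=\infty$ or $\beta\le2$.
\end{thm}

Hence some kernel gives SVM or DWD the minimax exponent if and only if $\beta\le d/(d-1)$. Beyond this threshold, the LUM with $p=0$ and $q=\infty$ is polynomially faster than every LUM with $p>0$. For $d\ge3$, so is every LUM with $p=0$. A gap remains under the usual noise condition.

\begin{defi}
Let $0<\tau<\infty$ and $C_\tau>0$. The class $\mathcal P_{\beta,\tau}$ consists of the $P\in\mathcal P_\beta$ that satisfy Tsybakov's condition
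\begin{equation}\label{noise}
P_X(|r|\le C_\tau t)\le t^\tau\qquad\hbox{for all }t>0.
\end{equation}
We set $\mathcal P_{\beta,0}=\mathcal P_\beta$.
\end{defi}

Our upper bounds hold for every $C_\tau$. The lower bounds hold when $C_\tau$ is below a positive constant depending only on $d,\beta,\tau$ and $V$.

\begin{thm}\label{t2}
Let $V$ be a LUM loss, $\beta>0$ and $0<\tau<\infty$.

(1) If $0<p\le\infty$, then $\mathcal B_m(V,\mathcal P_{\beta,\tau})\le C(\log^3m/m)^{\frac{\tau+1}{\tau+2+D}}$. If moreover $\tau\le1$ or $\beta\le d/(d-1)$, then
\[
\mathcal B_m(V,\mathcal P_{\beta,\tau})\approx m^{-\frac{\tau+1}{\tau+2+D}}.
\]

(2) If $p=0$, then $\mathcal B_m(V,\mathcal P_{\beta,\tau})\le C(\log m/m)^{\frac{2\beta_q}{2\beta_q+d}\cdot\frac{\tau+1}{\tau+2}}$.
\end{thm}

For $\tau\le1$, the choice $p=0$ is therefore strictly faster once $\beta_q>\frac{(\tau+2)d}{2(d-1)}$. The obstruction for $p>0$ is the inequality (\ref{lin}) itself.

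\begin{thm}\label{t3}
Let $V:\RR\to[0,\infty)$ be any convex loss satisfying (\ref{lin}). Let $\beta>0$ and $0\le\tau\le1$. There is $c>0$ such that, for all large $m$,
\[
\mathcal B_m(V,\mathcal P_{\beta,\tau})\ge c\,m^{-\frac{\tau+1}{\tau+d+1}}(\log m)^{-4}.
\]
For $\tau=0$ this holds already on the subclass on which $\eta$ is affine.
\end{thm}

Theorem \ref{t3} covers the binary linear-core losses of \cite{MZ}. It exhibits a curse of dimensionality in a model with $d+1$ parameters, on which the LUM with $p=0$ and $q=\infty$ achieves $m^{-1/2+\varepsilon}$ for every $\varepsilon>0$.

Earlier rates for the hinge loss, such as those of \cite{SS,HS}, are upper bounds for a given kernel under geometric assumptions. Lin, Zeng and Chang \cite{LZC} nearly attain $m^{-\beta/(2\beta+d)}$ with Gaussian kernels and quadratic losses. Their corresponding result for the hinge loss requires a smooth minimizer of $\mathcal E$, which forces the two decision regions apart. Lower bounds for linear estimators of discontinuous functions \cite{IF} do not apply here, since $\fz$ is nonlinear in the labels and only its sign matters.

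The closest work is that of Daniely, Linial and Shalev-Shwartz \cite{DLS}. They bound from below the approximation ratio of all kernel methods for agnostic learning of large-margin halfspaces in high dimension. Their bound holds for all convex surrogates, and so does not separate losses. We borrow three ideas from them: a kernel either shatters many points or is nearly of low rank; parallel layers of unequal mass mislead a convex loss; and a small noisy component controls an $L^1$ norm. Our use of high-order differences across parallel hyperplanes comes from discrepancy theory \cite{CMS}. The upper bound for $p>0$ combines a union bound of the kind used for dyadic decision trees \cite{SN} with a maximum principle for (\ref{alg}).

\section{Proof of Learning Rates}
Throughout, $m$ is large, and $c,C$ denote positive constants independent of $m,K,\lambda$ and $P$. All labels agree with probability at most $2(3/4)^m$, so this event can be ignored. We use the standard identity
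\begin{equation}\label{exc}
\mathcal R(\sgn(f))-\mathcal R(f_c)=\int_{\{\sgn(f)\ne f_c\}}|r|\,dP_X.
\end{equation}
The average loss at a point with mean label $a$ is
\[
\Phi_a(t)=\tfrac{1+a}2V(t)+\tfrac{1-a}2V(-t).
\]
Put $X_0=[-\frac12,\frac12]^d$ and $x^*=(1,\dots,1)$. Fix a smooth $\chi\ge0$ that vanishes on $[-\frac34,\frac34]^d$ and satisfies $\chi(x^*)>0$ and $\|\chi\|_{C^\beta}\le\frac18$.

\begin{proof}[{\bf Proof of Theorems \ref{t1} and \ref{t2}}]
We treat all $\tau\ge0$ together.

The lower bound with $d-1$ in place of $D$ is Theorem \ref{t3}, proved below. The one with $d/\beta$ is the classical minimax bound, which we recall. Let $\delta=m^{-1/(\tau+2+d/\beta)}$. Take $N\asymp\delta^{-d/\beta}$ points of $X_0$ at mutual distance at least $C\delta^{1/\beta}$. Give each the mass $\delta^\tau/N$, and put the remaining mass at $x^*$. Let $r$ be $\chi$ plus disjoint smooth bumps of height $\pm\delta$ at these points. These measures lie in $\mathcal P_{\beta,\tau}$. Changing one sign gives a Kullback--Leibler divergence of at most $Cm\delta^{\tau+2}/N\le C$ between the laws of the sample. Assouad's lemma yields the lower bound $c\delta^{\tau+1}$.

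It remains to prove the upper bounds.

\medskip
\noindent{\bf Case I: $p>0$.} Put $c_p=p/(1+p)\in(0,1]$ and $\delta=(\log^3m/m)^{1/(\tau+2+D)}$. Let $\mathcal T$ be the tree of dyadic subcubes of $X$ of levels $0,\dots,J$. Choose $J\asymp\log m$ so that every admissible $r$ oscillates by at most $\delta$ on each leaf. Define
\[
K(x,x')=\sum_{Q\in\mathcal T,\,Q\ne X}1_Q(x)1_Q(x'),
\]
and put
\[
L=\log(2m|\mathcal T|),\qquad \xi=\frac{2L}{m\delta},\qquad
\varepsilon=\frac{c_p}{3J},\qquad\lambda=\frac\xi{2\varepsilon}.
\]

\emph{Counting cubes.} Call a cube \emph{mixed} if $r$ takes on it both a value above $\delta$ and a value below $-\delta$. No leaf is mixed. We claim that each level has at most $C\delta^{-D}$ mixed cubes.

Let $\beta_0=d/D=\min\{\beta,d/(d-1)\}\le2$, so that $\|r\|_{C^{\beta_0}}\le C$. Let $v$ be the side length at the given level, and let $c_0$ be small. If $v\ge c_0\delta^{1/\beta_0}$, the level has at most $C\delta^{-D}$ cubes in all. If $v$ is smaller and $\beta_0\le1$, none is mixed.

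Suppose that $\beta_0>1$ and $v<c_0\delta^{1/\beta_0}$. A mixed cube contains a point where some partial derivative has modulus at least $g=2\delta/(dv)$, so we may assume $g\le1$. Partition $X$ into dyadic cubes $R$ of side $\rho\asymp g^{1/(\beta_0-1)}$ on which every partial derivative oscillates by at most $g/2$. Since $c_0$ is small, $\rho\ge v$. If $R$ contains a mixed cube, there is an index $i$ such that $\partial_ir\neq0$ on $R$ and $\sup_R|\partial_jr|\le3\inf_R|\partial_ir|$ for all $j$. Any two zeros $x,x'\in R$ of $r$ then satisfy $|x_i-x'_i|\le3\sum_{j\ne i}|x_j-x'_j|$. So $R$ contains at most $C(\rho/v)^{d-1}$ mixed cubes. The total is at most
\[
C\rho^{-1}v^{1-d}\le C\delta^{-\frac1{\beta_0-1}}v^{\frac1{\beta_0-1}-(d-1)}\le C\delta^{-d/\beta_0},
\]
because the exponent of $v$ in the middle term is nonnegative. This proves the claim.

\emph{The optimality condition.} For this kernel, (\ref{alg}) is a minimization over functions $F:\mathcal T\to\RR$. The value at the root is $b$, the values at the leaves are those of $b+h$, and the penalty is $\lambda$ times the sum of the squared increments of $F$ along the edges. Let $F$ be the minimizer that gives $\fz$.

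For $A\subset\mathcal T$, let $\bar A$ be the union of the leaves in $A$. Let $\partial A$ be the set of edges $(Q,Q')$ with $Q\in A$ and $Q'\notin A$. Subgradient optimality gives $\alpha_i\in-\partial V(y_i\fz(x_i))\subset[0,1]$ such that, for every $A$,
\begin{equation}\label{flux}
\frac1m\sum_{x_i\in\bar A}\alpha_iy_i=2\lambda\sum_{(Q,Q')\in\partial A}\big(F(Q)-F(Q')\big).
\end{equation}
Let $\tilde F$ have the same root value and increments as $F$, except that increments of modulus at most $\varepsilon$ are replaced by zero. Then $|\tilde F-F|\le c_p/3$. For adjacent nodes,
\begin{equation}\label{steep}
\tilde F(Q)>\tilde F(Q')\quad\hbox{implies}\quad2\lambda\big(F(Q)-F(Q')\big)>\xi.
\end{equation}

\emph{Concentration.} Let $\zeta(1)=\frac16$ and $\zeta(-1)=-1$. Then $\EE(\zeta(y)|x)\le-\frac18$. Since $e^t\le1+t+t^2$ for $|t|\le1$, every measurable $U\subset X$ satisfies
\[
\EE e^{\zeta(y)1_U(x)/8}\le1,\qquad
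\EE e^{-\delta y1_U(x)/2}\le\exp\Big\{-\frac\delta2\int_U\Big(r-\frac\delta2\Big)dP_X\Big\}.
\]
At most $2|\mathcal T|^n$ sets $A$ have $|\partial A|=n$. Apply Markov's inequality at level $e^{-(n+1)L}$ to each of them. With probability $1-C/m$, all $A$ satisfy
\begin{align}
\frac1m\sum_{x_i\in\bar A}\zeta(y_i)&\le4\delta\xi(|\partial A|+1),\label{c1}\\
\frac1m\sum_{x_i\in\bar A}y_i&\ge\int_{\bar A}\Big(r-\frac\delta2\Big)dP_X-\xi(|\partial A|+1).\label{c2}
\end{align}
We may also assume $\sum_i\zeta(y_i)<0$, and the same three statements for $(-y,-r)$.

\emph{A bound on $F$.} Choose $B\ge1$ with $|V'|\le\frac16$ on $(B,\infty)$, and let $A=\{\tilde F>B+1\}$. On $\bar A$ we have $\fz>B$, so $\alpha_iy_i\le\zeta(y_i)$. By (\ref{flux})--(\ref{c1}), $|\partial A|\le4\delta(|\partial A|+1)$. Hence $\partial A$ is empty. The case $A=\mathcal T$ would give $\sum_i\zeta(y_i)\ge0$, so $A$ is empty. By symmetry, $|F|\le B+2$.

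\emph{The misclassified set.} Take the maximal non-mixed cubes on which $r\ge-\delta$, and let $\mathcal T_+$ consist of them and their descendants. Then $|\partial\mathcal T_+|\le CJ\delta^{-D}$. Put $A=\mathcal T_+\cap\{\tilde F<c_p/2\}$. The set $\bar A$ contains $\{r>\delta,\ \fz\le0\}$. On $\bar A$ we have $\fz<c_p$, so $\alpha_iy_i\ge y_i$.

By (\ref{steep}), each edge of $\partial A\setminus\partial\mathcal T_+$ contributes less than $-\xi$ to (\ref{flux}). This cancels its cost in (\ref{c2}). Each other edge of $\partial A$ contributes at most $4(B+2)\lambda$. Therefore
\[
\int_{\bar A}\Big(r-\frac\delta2\Big)dP_X\le C\lambda J\delta^{-D}\le\frac{C\log^3m}{m\delta^{D+1}}=C\delta^{\tau+1}.
\]
On $\bar A$ we have $r-\frac\delta2\ge\frac12|r|-2\delta1_{\{|r|\le\delta\}}$, and $P_X(|r|\le\delta)\le C\delta^\tau$. Hence $\int_{\bar A}|r|\,dP_X\le C\delta^{\tau+1}$. The set $\{r<-\delta,\ \fz\ge0\}$ is handled symmetrically. The set $\{|r|\le\delta\}$ contributes at most $C\delta^{\tau+1}$ to (\ref{exc}). This proves the upper bounds for $p>0$.

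\medskip
\noindent{\bf Case II: $p=0$.} The minimizer of $\mathcal E$ is $f_P=\psi\circ r$, where $\psi$ is odd and, for $a\ge0$,
\[
\psi(a)=q\Big[\Big(\frac{1+a}{1-a}\Big)^{\frac1{q+1}}-1\Big]\ \ (q<\infty),\qquad
\psi(a)=\ln\frac{1+a}{1-a}\ \ (q=\infty).
\]
On $[-\frac12,\frac12]$ the function $\psi$ is bounded by $2$ and has a Lipschitz derivative. It is analytic there if $q=\infty$. So $\|f_P\|_{C^{\beta_q}}\le C$.

Partition $X$ into $n^d$ equal cubes, with $n\asymp(m/\log m)^{1/(2\beta_q+d)}$. Let $\mathcal H_K$ be the space of piecewise polynomials of degree less than $\beta_q$, with any inner product. It contains $f_0$ with $\|f_0-f_P\|_\infty\le Cn^{-\beta_q}\le1$. Since $V'$ is Lipschitz, $\mathcal E(f_0)-\mathcal E(f_P)\le Cn^{-2\beta_q}$. Choose $\lambda$ so small that $\lambda\|f\|_K^2\le1/m$ for all $f\in\mathcal H_K$ with $\|f\|_\infty\le3$.

Put $W=\min\{V,16\}$ and $g_f(x,y)=W(yf(x))-W(yf_P(x))$. The functions $\Phi_a$ with $|a|\le\frac12$ are uniformly strongly convex on $[-15,15]$. So $\EE(g_f|x)\ge c(f(x)-f_P(x))^2$ where $|f(x)|\le15$, while $\EE(g_f|x)\ge3$ elsewhere. It follows that $\EE g_f^2\le C\,\EE g_f$. As $W$ is monotone, $\{g_f:f\in\mathcal H_K\}$ is a VC-subgraph class of index at most $Cn^d$.

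We use the following standard consequence of \cite[Theorem 3.3]{BBM}. If a VC-subgraph class of index $N$ satisfies $|g|\le B$ and $\EE g^2\le B\,\EE g$, then
\[
\EE\sup_g\Big(\EE g-\frac2m\sum_ig(x_i,y_i)\Big)_+\le\frac{C_BN\log m}m.
\]
Since $W\le V$, with equality on $[-3,3]$, comparison with $f_0$ in (\ref{alg}) gives $\sum_ig_{\fz}(x_i,y_i)\le\sum_ig_{f_0}(x_i,y_i)+1$. Let $\bar f=\fz$ where $|\fz|\le15$, and $\bar f=\sgn(\fz)$ elsewhere. Because $\Phi_a(\pm1)\le2$,
\[
\EE\{\mathcal E(\bar f)-\mathcal E(f_P)\}\le\EE\int g_{\fz}\,dP\le C\Big(n^{-2\beta_q}+\frac{n^d\log m}m\Big).
\]
By \cite[Theorems 1 and 2]{FX}, the excess misclassification error of $\sgn(\bar f)=\sgn(\fz)$ is at most $C\{\mathcal E(\bar f)-\mathcal E(f_P)\}^{(\tau+1)/(\tau+2)}$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t3}}]
We first show that $V$ is affine near zero. Put $S(t)=\frac12(V(t)+V(-t))-V(0)\ge0$. For $0<a\le\frac12$, apply (\ref{lin}) to $r\equiv-a$ and $f\equiv0$. This gives $\inf\Phi_{-a}\le V(0)-a/C_V$. So $V$ is not constant, and $S(t)\to\infty$ as $|t|\to\infty$. For $|a|\le\frac12$ we have $\Phi_a\ge S/2$ and $\Phi_a(0)=V(0)$. The minimizers of these $\Phi_a$ therefore lie in a fixed interval $[-B,B]$. A minimizer $t_a$ of $\Phi_{-a}$ satisfies
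\[
S(t_a)+a/C_V\le\tfrac a2\big(V(t_a)-V(-t_a)\big).
\]
Letting $a\to0$, we find $t$ with $S(t)=0$ and $V(t)\ne V(-t)$. Thus $V$ is affine with nonzero slope between $-t$ and $t$. The slope is negative, since otherwise the minimizers of $\Phi_{1/2}$ would be negative, contrary to (\ref{lin}).

After rescaling $V$, its argument and $K$, we may assume that $\lambda=1$, that $V(t)=V(0)-t$ on $[-1,1]$, and that $S>0$ outside $[-1,1]$. Convexity gives $V(t)\ge V(0)-t$. It follows that, for $|a|\le1$ and $\varepsilon>0$,
\begin{equation}\label{shape}
\Phi_a(t)\ge V(0)-at+(1-|a|)S(t),\qquad S(t)\ge\kappa_\varepsilon(|t|-1-\varepsilon)_+,
\end{equation}
where $\kappa_\varepsilon=S(1+\varepsilon)/\varepsilon>0$. Also $\Phi_a(t)=V(0)-at$ for $|t|\le1$.

Next we measure the size of the kernel. Small constants $\theta,\varepsilon,\delta_0\in(0,1)$, depending only on $d$ and $V$, will be chosen in this order. Take $\delta_1$ of the form $2^{-i}\delta_0$ with
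\[
m\delta_1^{\tau+d+1}\asymp\log^2m.
\]
Partition $X_0$ into equal cubic cells of diameter between $\delta_1/4$ and $\delta_1/2$. Let $\Lambda$ be the set of their centres and $\mu$ the uniform probability measure on $\Lambda$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mu)$.

Let $T$ be the integral operator of $K$ on $L^2(\mu)$, with positive eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ and orthonormal eigenfunctions $\phi_i$. These extend to orthogonal elements of $\mathcal H_K$ with $\|\phi_i\|_K^2=1/\gamma_i$. Put
\[
\mathcal N(s)=\sum_i\min\{1,s\gamma_i\},\qquad w_\delta=(\delta/\delta_0)^\tau,\qquad s_\delta=\delta w_\delta.
\]
We distinguish two cases according to whether
\begin{equation}\label{small}
\mathcal N(s_\delta)\le\varepsilon^2\delta^{1-d}
\end{equation}
holds at $\delta=\delta_1$. In the first the machine misplaces a hyperplane. In the second it fits label noise.

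\medskip
\noindent{\bf Case I: (\ref{small}) holds at $\delta_1$.} Let $\delta$ be the largest of $\delta_0,\delta_0/2,\dots,\delta_1$ at which it holds, and write $w=w_\delta$ and $s=s_\delta$. In this case $c$ and $C$ depend only on $d$ and $V$, and not on $\theta,\varepsilon,\delta_0$. Primed constants may depend on these three.

\emph{A point that can carry the excess mass.} If $w=1$, put $u=0$ and ignore all mention of $x_0$ below. If $w<1$, then (\ref{small}) fails at $2\delta$. So $\mathcal N(s)\ge\frac14\mathcal N(s_{2\delta})\ge\varepsilon^{-3}$ for small $\delta_0$. Let
\[
H(x,x')=\sum_i\min\{1,s\gamma_i\}\phi_i(x)\phi_i(x'),
\]
and let $x_0$ maximize $H(x,x)$ on $\Lambda$. Then $H(x_0,x_0)\ge\mathcal N(s)$. The function $u=H(\cdot,x_0)/H(x_0,x_0)$ therefore satisfies
\begin{equation}\label{u}
u(x_0)=1,\qquad |u|\le1\hbox{ on }\Lambda,\qquad\|u\|_2^2\le\varepsilon^3,\qquad\|u\|_K^2\le\varepsilon^3s.
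\end{equation}

\emph{A hyperplane that the kernel cannot resolve.} Let $\ell(x)=\omega\cdot x-t_0$, where $\omega$ is uniform on the unit sphere and $t_0$ is independent and uniform on $[-\frac18,\frac18]$. For $j=0,\dots,d$ consider the layer $L_j=\{|\ell-(4j-2)\delta|\le\delta/2\}$. For $x\in\Lambda$, let $\sigma_j(x)$ be the average of $\delta^{-1}1_{L_j}$ over the cell of $x$. For small $\delta_0$,
\[
c\le\int\sigma_j\,d\mu\le C,\qquad\mu(\sigma_j>0)\le C\delta,\qquad\EE\sigma_j(x)\le4.
\]
Moreover $|\ell-(4j-2)\delta|\le\frac34\delta$ where $\sigma_j>0$. Put $\nu=\sum_j(-1)^j\binom dj\sigma_j$. We claim that
\begin{equation}\label{frame}
\EE\langle\nu,f\rangle^2\le C\delta^{d-1}\|f\|_2^2\qquad\hbox{for every }f\in L^2(\mu).
\end{equation}
Extend $f$ to be constant on cells and zero outside $X_0$. Then $\langle\nu,f\rangle=\int f(x)\delta^{-1}\varphi(\ell(x)/\delta)\,dx$, where $\varphi$ is a $d$-th difference of the indicator of a unit interval. Hence $|\hat\varphi(\xi)|^2\le C\min\{1,|\xi|^{2d}\}\le C|\xi|^{d-1}$. By Plancherel's theorem in $t_0$,
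\[
\int_\RR\langle\nu,f\rangle^2dt_0=\frac1{2\pi}\int_\RR|\hat f(\xi\omega)|^2|\hat\varphi(\delta\xi)|^2d\xi
\le C\delta^{d-1}\int_\RR|\hat f(\xi\omega)|^2|\xi|^{d-1}d\xi.
\]
Averaging over $\omega$ and applying Plancherel's theorem in polar coordinates proves (\ref{frame}).

Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto the span of the constants and the $\phi_i$ with $s\gamma_i>1$. Put $g=\Pi\nu$. For $\delta_0\le\varepsilon^2$, (\ref{small}) and (\ref{frame}) give
\begin{gather*}
\EE\|g\|_2^2\le C\delta^{d-1}(\mathcal N(s)+1)\le C\varepsilon^2,\\
\EE\langle\nu-g,T(\nu-g)\rangle=\sum_{s\gamma_i\le1}\gamma_i\,\EE\langle\nu,\phi_i-\Pi\phi_i\rangle^2\le C\varepsilon^2/s.
\end{gather*}
By (\ref{u}), $\EE\sum_j\int_{\{|u|>\varepsilon\}}\sigma_j\,d\mu\le C\varepsilon$. Also $|\ell(x_0)|\ge\frac1{32}$ with probability at least $\frac34$. By Markov's inequality, we can fix $\ell$ with $|\ell(x_0)|\ge\frac1{32}$ for which the last three bounds hold without expectations, with a larger $C$. Since $\nu-g$ is orthogonal to the constants, the reproducing property gives
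\begin{equation}\label{cert}
|\langle\nu-g,b+h\rangle|\le C\varepsilon s^{-1/2}\|h\|_K\qquad(b\in\RR,\ h\in\mathcal H_K).
\end{equation}

\emph{The distribution.} Put
\[
\sigma'_j=\sigma_j1_{\{\sigma_j\ge\varepsilon/\delta,\ |u|\le\varepsilon\}},\qquad
G=\varepsilon+|g|+\sum_{j=0}^d(\sigma_j-\sigma'_j).
\]
Then $\int G\,d\mu\le C\varepsilon$, and $\int\sigma_j'\,d\mu\ge c$ for small $\varepsilon$. Let $P_X$ be the sum of an atom of mass $1-w$ at $x_0$ and the measure
\begin{equation}\label{mix}
\frac wM\Big(\theta\sigma'_0+\sum_{j=1}^d\sigma'_j+\delta G\Big)\mu,
\end{equation}
where $M\in[c,C]$ makes the mass of (\ref{mix}) equal to $w$.

Apply the weak-type Hardy--Littlewood maximal inequality to the image of $G\mu$ under $\ell$. It gives $t_1$ with $|t_1|\le\delta/4$ such that $\int_{\{|\ell-t_1|\le v\}}G\,d\mu\le Cv/\delta$ for all $v>0$. Define the affine function
\[
r=(\ell-t_1)/(2d).
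\]
Then $P\in\mathcal P_\beta$, and $|r|\le\frac14$ on $X_0$. On the support of each $\sigma_j$ we have $\delta/(2d)\le|r|\le2\delta$, with $r<0$ for $j=0$ and $r>0$ for $j\ge1$. The probability $P_X(|r|\le v)$ is at most $Cv$ for $v<\delta/(2d)$, and at most $w$ for $v<1/(128d)$. Since $\tau\le1$, it is at most $C'v^\tau$ for all $v$. Thus $P\in\mathcal P_{\beta,\tau}$.

\emph{The sample.} Group the observations by their location and by the component of $P_X$ that generated them. The components are the atom, the $d+1$ layers, and $G$. As $|\Lambda|\le C\delta_1^{-d}$, each layer group has expected size at least $c'm\delta^{\tau-1}\delta_1^d\ge c'\delta^{-2}\log^2m$. Each $G$-group has expected size at least $c'\log^2m$. The atom, if present, has mass at least $1-2^{-\tau}$.

By the Chernoff and Hoeffding inequalities, the following holds with probability tending to one, uniformly in $K$. Every group size is within a factor $2$ of its mean. The mean label $a$ of every group satisfies $|a|\le\frac12$. In every layer group, $a$ has the sign of $r$ and $\delta/(4d)\le|a|\le3\delta$. We work on this event.

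\emph{The minimizer.} Put $\Delta_a(t)=\Phi_a(t)-\Phi_a(1)$. If $\delta_0\le\theta\kappa_\varepsilon/12$, then (\ref{shape}) and $\Phi_a\ge S/2$ give
\begin{equation}\label{three}
\Delta_a(t)\ge\begin{cases}
a(|t-1|-2\varepsilon)&\hbox{in layers }1,\dots,d,\\
\frac\delta\theta\big((t-1)_+-\varepsilon\big)-3\delta(1-t)_+&\hbox{in layer }0,\\
c|t-1|-C&\hbox{in the $G$-groups.}
\end{cases}
\end{equation}
Let $t^*\in[-B,B]$ minimize the loss of the atom's group, with $t^*=0$ if there is no atom. Subtract from (\ref{alg}) the loss of predicting $t^*$ on that group and $1$ on all others.

Consider $f_0=b_0+(t^*-b_0)u$ with $b_0=1-(B+1)\varepsilon$. It equals $t^*$ at $x_0$, is bounded by $C$ on $\Lambda$, and lies in $[1-C\varepsilon,1]$ on the support of each $\sigma'_j$. By (\ref{u}) and $\int G\,d\mu\le C\varepsilon$, its shifted objective is at most $C\varepsilon s$. The same bound then holds for $\fz=b+h$. Write
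\begin{gather*}
I_0=\int(1-\fz)_+\sigma_0'\,d\mu,\\
I=\int(\fz-1)_+\sigma'_0\,d\mu+\int|\fz-1|\Big(G+\sum_{j=1}^d\sigma'_j\Big)d\mu.
\end{gather*}
Summing (\ref{three}) over the groups and dividing by $s$, we obtain
\[
cI+\|h\|_K^2/s\le C\varepsilon+C\theta I_0.
\]
On the other hand, (\ref{cert}) applied to $1-\fz$ gives
\[
I_0\le2^dI+C\varepsilon s^{-1/2}\|h\|_K\le2^dI+\|h\|_K^2/s+C\varepsilon^2.
\]
Hence $I_0\le C_1(\varepsilon+\theta I_0)$, where $C_1\ge1$ depends only on $d$ and $V$. Take $\theta=1/(2C_1)$, so that $I_0\le2C_1\varepsilon$. For small $\varepsilon$,
\[
\int_{\{\fz\ge0\}}\sigma'_0\,d\mu\ge\int\sigma'_0\,d\mu-I_0\ge c.
\]
These points are misclassified. By (\ref{exc}), the excess error is at least $c\theta w\delta\ge c\theta\delta_1^{\tau+1}$, which proves the bound in Case I.

\medskip
\noindent{\bf Case II: (\ref{small}) fails at $\delta_1$.} Constants may now depend on $\varepsilon$ and $\delta_0$. Put
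\[
s=s_{\delta_1},\qquad N=\varepsilon^2\delta_1^{1-d},\qquad
\rho=m^{-\frac1{\tau+d+1}}(\log m)^{-2},\qquad n=\lceil m\rho^{\tau+2}\rceil.
\]
By the choice of $\delta_1$,
\begin{equation}\label{orders}
n\to\infty,\qquad n=o(N),\qquad ms/N\le C\delta_1^{-1}\log^2m=o(1/\rho).
\end{equation}

\emph{Cheap interpolation.} Write $K_x=K(\cdot,x)$. Every subspace $U\subset\mathcal H_K$ of dimension at most $2n$ satisfies
\[
\max_{x\in\Lambda}\mathrm{dist}(K_x,U)^2\ge\int\mathrm{dist}(K_x,U)^2d\mu\ge\sum_{i>2n}\gamma_i\ge\frac{\mathcal N(s)-2n}s\ge\frac N{2s}.
\]
Choose $\Gamma_0\subset\Lambda$ with $2n$ points so that the projections of the $K_x$, $x\in\Gamma_0$, onto $K_{x^*}^\perp$ span a parallelepiped of maximal volume. The last inequality shows that this volume is positive. By maximality, each such $K_x$ has squared distance at least $N/(2s)$ from the span of $K_{x^*}$ and the others. So there is $e_x\in\mathcal H_K$ with $e_x(x)=1$ and $\|e_x\|_K^2\le2s/N$ that vanishes on the rest of $\Gamma_0\cup\{x^*\}$.

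Averaging over signs gives a sum $e=\sum_x\pm e_x$ with $\|e\|_K^2\le4ns/N$. Replacing $e$ by $-e$ if necessary, we have $e=1$ on a set $\Gamma\subset\Gamma_0$ of $n$ points, and $e(x^*)=0$.

\emph{The distribution.} Give each point of $\Gamma$ the mass $\rho^\tau/n$, put the remaining mass at $x^*$, and let $r=\rho+\chi$. Then $P\in\mathcal P_{\beta,\tau}$. If $\tau=0$, there is no mass at $x^*$ and we may take $r\equiv\rho$.

For $x\in\Gamma$, let $m_x$ be the number of observations at $x$ and $Y_x$ the sum of their labels. We have $\EE m_x\sim\rho^{-2}$. By the central limit theorem, $\rho Y_x$ converges in law to a normal variable with mean and variance one, and $\EE(\rho Y_x)^2\to2$. Hence
\begin{equation}\label{clt}
\EE(Y_x)_-\ge\frac1{20\rho},\qquad\EE Y_x^2\le\frac4{\rho^2}.
\end{equation}
Let $\Omega$ be the event that $m_x>0$ and $|Y_x|\le\frac12\min\{1,\kappa_{1/100}\}m_x$ for all $x\in\Gamma$, and, if $\tau>0$, that the mean label at $x^*$ lies in $[-\frac12,\frac12]$. Its probability tends to one, by the Chernoff and Hoeffding inequalities.

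\emph{The minimizer.} On $\Omega$, let $t^*\in[-B,B]$ minimize the empirical loss at $x^*$, with $t^*=0$ if $\tau=0$. Let $v_x=\sgn(Y_x)$, let $\bar v$ be the average of the $v_x$, and put
\[
h_0=(\bar v-t^*)e+\sum_{x\in\Gamma}(v_x-\bar v)e_x.
\]
The function $t^*+h_0$ equals $t^*$ at $x^*$ and $v_x$ at $x\in\Gamma$. The vector $(v_x-\bar v)_x$ is exchangeable and sums to zero. Its second moment matrix is thus a multiple of a projection of rank $n-1$. Its trace is at most $n$, so its norm is at most $2$. With (\ref{orders}) this gives
\[
m\,\EE\big(\|h_0\|_K^21_\Omega\big)\le Cmns/N=o(n/\rho).
\]
On $\Omega$, (\ref{shape}) with $a=Y_x/m_x$ shows that $m_x\{\Phi_a(t)-\Phi_a(v_x)\}$ is at least $-|Y_x|/100$ for every $t$. It is at least $|Y_x|$ when $Y_x<0\le t$. Comparing $\fz$ with $t^*+h_0$ in (\ref{alg}), we get on $\Omega$
\[
\sum_{x\in\Gamma,\ \fz(x)<0}|Y_x|\ \ge\ \sum_{x\in\Gamma}(Y_x)_--\frac1{100}\sum_{x\in\Gamma}|Y_x|-m\|h_0\|_K^2.
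\]
Multiply by $1_\Omega$ and take expectations. By (\ref{clt}), the left side has mean at least $(\frac1{20}-\frac1{50}-o(1))n/\rho$. The Cauchy--Schwarz inequality and (\ref{clt}) then give $\EE\#\{x\in\Gamma:\fz(x)<0\}\ge cn$. Each such point contributes $\rho^{\tau+1}/n$ to (\ref{exc}). The expected excess error is therefore at least $c\rho^{\tau+1}$, which proves the bound in Case II.
\end{proof}

\section{Conclusion}
A linear comparison theorem forces the loss to be affine near zero, so the minimizer of $\mathcal E$ jumps across the decision boundary. A kernel that resolves such jumps at scale $\delta$ for all hyperplanes needs effective dimension of order $\delta^{1-d}$. This is why SVM, DWD and the other LUMs with $p>0$ gain nothing from smoothness beyond $d/(d-1)$, while the LUM with $p=0$ and $q=\infty$ has the minimax exponent at every smoothness.

The lower bound in Theorem \ref{t3} uses the offset in (\ref{alg}) and the a priori choice of $K$ and $\lambda$. It does not cover tuning on the sample. Two exponents are also left open: that for $p>0$ when $\tau>1$ and $\beta>d/(d-1)$, and that for $p=0$ outside the cases settled in Theorem \ref{t1}.

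\end{document}
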